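\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!| #1|\!|\!|}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sym}{sym}

\title{Beyond PMI: Learning latent word vectors from trigrams\\ without knowing the priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The RAND-WALK model explains word embeddings as the parameters of a log-linear model driven by a hidden discourse vector. Its link to co-occurrence counts is computed from two specific priors, one on discourses and one on word vectors. Under other priors the usual methods return nonlinear distortions of the vectors.

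This paper shows that the vectors can be learned when both priors are unknown and nonparametric. The method attaches to each word a matrix of trigram counts and takes its matrix logarithm. For every fixed accuracy it recovers the vectors up to an affine map, with a vocabulary, corpus and running time polynomial in the dimension. This holds for every bounded discourse distribution and every smoothed sub-Gaussian distribution of word vectors. If the discourse has no dominant direction and the word vectors satisfy a Poincar\'e inequality, the degree of the polynomial is an absolute constant.

Windows of three words are necessary: two such models can have identical pair probabilities, while their word vectors are far from affinely equivalent.
\end{abstract}

\section{Introduction}

Methods such as word2vec (Mikolov et al., 2013) and GloVe (Pennington et al., 2014) turn co-occurrence counts into vectors whose linear structure carries meaning. Arora et al.\ (2016) explained this by a generative model, RAND-WALK. Each word $w$ has a latent vector $v_w\in\R^d$, a hidden discourse vector $c_t$ moves slowly, and
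\begin{equation}\label{eq:model}
\Pr[w_t=w\mid c_t]\propto \exp\ip{v_w}{c_t}.
\end{equation}
They take the discourse to be uniform on the sphere and the word vectors to be rescaled spherical Gaussians. Integrating over these priors shows that the pointwise mutual information $\mathrm{PMI}(w,w')=\log\frac{p(w,w')}{p(w)p(w')}$ is approximately $\ip{v_w}{v_{w'}}/d$.

This conclusion depends heavily on the priors. Suppose that each window of text is about one of $d$ topics, so that the discourse is uniform on the standard basis $e_1,\dots,e_d$. Its second moment is still $I/d$. But now
\[
\mathrm{PMI}(w,w')=\log\big(1+\ip{y_w}{y_{w'}}/d\big),\qquad y_{w,i}=p(w\mid e_i)/p(w)-1 .
\]
The coordinates of $y_w$ are exponential in those of $v_w$, so linear relations among the $v_w$ need not survive in the $y_w$. Nobody knows the distribution of discourses in real text. Is the linear structure in \eqref{eq:model} determined by short-range statistics when the priors are unknown, and can it be computed efficiently?

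We answer both questions positively. Instead of taking logarithms of the entries of one co-occurrence matrix, we form a matrix $A_w$ for each word, by whitening the counts of the trigrams $(u,w,u')$. The basic fact is that
\begin{equation}\label{eq:slogan}
\text{the matrix logarithm of $A_w$ is approximately an affine function of $v_w$.}
\end{equation}
Section~\ref{sec:model} makes this precise and states the recovery guarantees, Theorems~\ref{thm:main} and~\ref{thm:general}. It also shows that no method based on word pairs can match them (Theorem~\ref{thm:pairs}). Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:lines} draws the consequence for analogies. Complete proofs are in the appendix.

\subsection{Related work}

The calculation of Arora et al.\ (2016) has been extended to Gaussian discourses (Arora et al., 2018), to $k$-way co-occurrences (Bollegala et al., 2018) and to syntactic triples (Frandsen and Ge, 2019). All of these integrate over a known prior. Hashimoto et al.\ (2016) recover a metric from a random walk on the words themselves. Other work derives embedding geometry from assumed properties of the pair statistics (Levy and Goldberg, 2014; Allen and Hospedales, 2019; Korchinski et al., 2025) or from a linear topic model (Freyaldenhoven, 2026).

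Results that allow an unknown latent distribution use more information than we have. Bing et al.\ (2024) estimate finite softmax mixtures when the vectors $v_w$ are known. Roeder et al.\ (2021) prove linear identifiability when the conditioning vector is a function of an observed input. Cui and Xu (2026) treat logistic factor models with a nonparametric latent law, and show that the ambiguity in the loadings vanishes as the number of observations per latent draw grows. We see three words per draw of a high-dimensional discourse, far too few to estimate it.

The closest technique is the three-view spectral method (Chang, 1996; Hsu et al., 2012; Anandkumar et al., 2012), and our $A_w$ are its observable operators. With finitely many linearly independent hidden states these matrices commute, and \eqref{eq:slogan} follows by diagonalizing them together. Hu and Schennach (2008) diagonalize the infinite-dimensional analogues under injectivity assumptions, which gives identification but no finite-sample bound in high dimension. In our setting the operators must be truncated, there may be no spectral gap, and the truncations do not commute. The main technical step is to show that their logarithms are nevertheless linear. We know of no earlier polynomial-time guarantee for \eqref{eq:model} from bounded windows with both priors unknown.

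\subsection{Benefits of removing the priors}

The results separate two parts of the RAND-WALK explanation. The log-linear emission rule is what makes linear structure recoverable, while the uniform prior is what lets PMI find it. Discourses may be sparse, clustered or confined to a union of subspaces, and the same algorithm applies. Isotropy of the word vectors, which trained embeddings often lack (Mu and Viswanath, 2018), is not needed in Theorem~\ref{thm:general}. The algorithm also avoids the nonconvex weighted factorization used in training: it needs only eigendecompositions and ridge regression.

\section{Generative model and its properties}\label{sec:model}

\paragraph{Model details.}
The vectors $v_1,\dots,v_n$ are i.i.d.\ from an unknown law $\nu$ on $\R^d$. The discourse $(c_t)$ is an independent stationary process in the unit ball, with unknown marginal $\mu$. It need not be Markov. Put
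\[
\Sigma=\E\, c_0c_0^\top,\qquad \eta^2=\E|c_1-c_0|^2 .
\]
Given the discourses, words are drawn independently by \eqref{eq:model}. The data are $N$ independent trigrams $(w_{-1},w_0,w_1)$. The case $\eta=0$ is a log-linear topic model with three words per document.

We allow $\nu$ to be a mixture of $m$ laws $\nu_z$, called \emph{types}. This serves to cover the original prior, and $m=1$ is the main case. Fix $K\ge1$. Throughout, $C$ denotes constants depending only on $K$. Our two basic assumptions hold for each type.
\begin{itemize}
\item[(A1)] \emph{Tails.} $\E_{\nu_z}e^{\ip{v}{\theta}}\le e^{K(1+|\theta|^2)}$ for all $\theta\in\R^d$.
\item[(A2)] \emph{Smoothness.} For some $\beta\ge1$, every polynomial $p$ of degree $r$ has $\E_{\nu_z}|\nabla p|^2\le \beta r^K\Var_{\nu_z}p$.
\end{itemize}
Any law satisfies (A2) with $\beta=\sigma^{-2}$ after adding $N(0,\sigma^2I)$ noise, $\sigma\le1$. We call the model \emph{regular} if $\beta\le K$ and the following also hold.
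\begin{itemize}
\item[(A3)] \emph{Poincar\'e inequality.} $\Var_{\nu_z}h\le K\,\E_{\nu_z}|\nabla h|^2$ for all smooth $h$.
\item[(A4)] \emph{No dominant direction of discourse.} $\Sigma\preceq (K/d)I$.
\item[(A5)] \emph{Types affect only frequency.} The ratio $\gamma_z=\E_{\nu_z}e^{\ip vc}/\E_\nu e^{\ip vc}$ is constant on the support of $\mu$. This is vacuous when $m=1$.
\end{itemize}

\paragraph{Words as operators.}
Let $\cH=L^2(\mu)$. For $x\in\R^d$ define
\[
b_x(c)=\ip xc,\qquad Z(c)=\E_{\nu}e^{\ip vc},\qquad f_x=e^{b_x}/Z,\qquad G=\E_{x\sim\nu}\,f_x\otimes f_x .
\]
A function placed in a product of operators acts by multiplication. A \emph{frame at scale $\lambda$} is a family of orthogonal projections $(P_t)_{t\ge\lambda}$ on $\cH$, increasing as $t$ decreases, such that with $Q_t=I-P_t$,
\begin{equation}\label{eq:frame}
P_t(c,c)\le C/t,\qquad \|Q_tGQ_t\|\le 2t,\qquad P_t\preceq \tfrac2t\,(G+\lambda I).
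\end{equation}
Here $P_t(c,c)$ is the diagonal of the kernel, so $P_t$ has rank at most $C/t$. Pair counts determine a frame, and trigram counts then reveal the matrices $P_tf_{v_w}P_t$ (Lemma~\ref{lem:counts}).

For $0<a\le\frac12$ we use the softened logarithm $\ell(u)=\log\frac{u_++a}{1+au_+}$. It is $1/a$-Lipschitz and bounded by $\log(1/a)$. For a vector or matrix $X$ depending on a random word $x$ of type $z$, write $\cV(X)=\E\|X-\E[X\mid z]\|^2$, using the Frobenius norm for matrices. The following lemma is the precise form of \eqref{eq:slogan}.

\begin{lem}[Linearity of the matrix logarithm]\label{lem:log}
Let the model be regular. Let $a\le dt_0\le1$, $J=\lceil a^{-20}\rceil$ and $t_j=t_0e^{-jJ^2}$. Given a frame at scale $t_J$, put $\Pi_j=P_{t_j}$ and
\[
Y(x)=\frac1J\sum_{j=1}^J\Pi_0\,\ell(\Pi_jf_x\Pi_j)\,\Pi_0 .
\]
Then $\cV\big(Y(x)-\Pi_0b_x\Pi_0\big)\le Ca/t_0$.
\end{lem}

Translating all word vectors, or changing basis in both $v$ and $c$, leaves \eqref{eq:model} unchanged. We therefore say that $\hat v_1,\dots,\hat v_n\in\R^d$ are \emph{$\epsilon$-accurate} if, for some orthogonal matrix $O$,
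\begin{equation}\label{eq:goal}
\avg_w\big|\hat v_w-O\,\Sigma^{1/2}(v_w-\bar v)\big|^2\le\epsilon^2 ,
\end{equation}
where $\avg_w$ is the average over the vocabulary and $\bar v=\avg_wv_w$. When $\Sigma\succeq I/(Kd)$, this recovers the vectors up to an affine map with error $O(\epsilon)$ per coordinate. Below, $0<\epsilon<1$, and the algorithms know only $d,m,K,\beta,\epsilon$.

\begin{thm}[Main theorem]\label{thm:main}
Let $\Gamma=\exp((2/\epsilon)^{C})$. Suppose the model is regular and
\[
d\ge Cm/\epsilon^4,\qquad n\ge\Gamma d^5,\qquad \eta\le 1/(\Gamma\sqrt d).
\]
From $N=n^4$ trigrams, Algorithm~I computes $\epsilon$-accurate vectors in time $n^{O(1)}$ with probability at least $0.9$.
\end{thm}

Regularity can be dropped if the degree of the polynomial may depend on $\epsilon$.

\begin{thm}[Arbitrary discourse, smoothed word vectors]\label{thm:general}
Assume only (A1) and (A2), and let $\Gamma'=(2\beta d)^{C\log^5(2/\epsilon)}$. Suppose $n\ge\Gamma'$ and $\eta\le1/\Gamma'$. From $N=n^4$ trigrams, Algorithm~II computes $\epsilon$-accurate vectors in time $n^{O(1)}$ with probability at least $0.9$.
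\end{thm}

\noindent{\bf Remark 1.} The bound on $\eta$ in Theorem~\ref{thm:main} is the step size of the original model, a small constant times $1/\sqrt d$. In Theorem~\ref{thm:general} the word vectors may come from any sub-Gaussian law, however clustered or anisotropic, perturbed by noise of size $1/\mathrm{poly}(d)$.

\medskip
\noindent{\bf Remark 2.} Both theorems still hold if the law of $(c_{-1},c_0,c_1)$ is multiplied by a density $1+O(n^{-1/5})$ that depends on the word vectors. We call this a \emph{negligible reweighting}.

\begin{thm}[Pairs are not enough]\label{thm:pairs}
There are constants $K,\delta_0>0$ with the following property. For even $d$ and $n\ge d^2/\delta_0$ there are two coupled regular models, with $m=1$, $\eta=0$, $\Sigma\succeq I/(Kd)$ and word vectors $(v_w)$ and $(v'_w)$, such that with probability at least $0.9$:
\begin{itemize}
\item[(i)] after negligible reweightings, their pair probabilities $p(w,w')$ are exactly equal;
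\item[(ii)] $\avg_w|v'_w-\Phi(v_w)|^2\ge\delta_0d$ for every affine map $\Phi$.
\end{itemize}
In particular, if $\epsilon^2<\delta_0/(4K)$, no vectors are $\epsilon$-accurate for both.
\end{thm}

\subsection{Proof sketches}

\paragraph{Proof sketch of Theorem~\ref{thm:general}.}
If we knew the whole operator of multiplication by $f_x$, its logarithm would be multiplication by $b_x-\log Z$. Applying this to the constant function would give the word vector. By (A2), a fine enough frame nearly contains all polynomials in $c$ of degree $\mathrm{polylog}(1/\epsilon)$, and this is enough to imitate the whole operator. The number of such polynomials is the source of the exponent.

\paragraph{Proof sketch of Lemma~\ref{lem:log}.}
For Theorem~\ref{thm:main} we keep only $O_\epsilon(d)$ dimensions, which may omit even most quadratic functions. We therefore differentiate in $x$ instead of approximating $f_x$. Since $\partial_if_x=c_if_x$, the derivative of $\log(\Pi_jf_x\Pi_j)$ would be the constant $\Pi_jc_i\Pi_j$ if $\Pi_j$ commuted with $c_i$. Two facts substitute for this. First, under (A2)--(A4), multiplication by the $c_i$ barely connects well-separated scales of the frame. Second, the resolvents of $\Pi_jf_x\Pi_j$ for successive $j$ have orthogonal increments, so for most $j$ they barely use the newest scale. The derivative is thus nearly constant, and (A3) turns this into linearity. The lemma is in the spirit of Szeg\H{o}-type theorems for compressions (Laptev and Safarov, 1996), and the second fact is a standard energy-increment argument.

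\paragraph{Proof sketch of Theorem~\ref{thm:main}.}
Lemma~\ref{lem:log} does not suffice, because the linear function $\Pi_0b_x\Pi_0$ may be too small to detect. This happens for the uniform discourse. There, however, the pair statistic $P_\lambda f_x$ is already nearly linear. We show that the two cases are complementary: the nonlinear part of $\ip g{f_x}$ is bounded in terms of $\|\Pi_0g\Pi_0\|_F$. So the pair statistic can be nonlinear only in directions where the matrix logarithm is informative. A ridge regression combines the two.

\subsection{Scope of the model assumptions}

\begin{prop}\label{prop:examples}
The following laws satisfy (A1)--(A3), with $K$ and $\beta$ independent of $d$. Here $\xi,\xi'$ are independent standard Gaussian vectors.
\begin{itemize}
\item[(a)] $v=T(\xi)+\sigma\xi'$, for an $O(1)$-Lipschitz map $T$ with mean zero and a constant $\sigma>0$. Here $m=1$.
\item[(b)] Products of copies of a centered law on a convex body of fixed dimension, with density bounded above and below. Here $m=1$.
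\item[(c)] The RAND-WALK prior $v=s\xi$, for an independent scalar $s$ in a fixed interval $[s_0,\kappa]$, $s_0>0$. Here $m=O(\sqrt d)$, and (A5) holds for every $\mu$ on the unit sphere.
\end{itemize}
\end{prop}

\section{Training objective and relationship to other models}\label{sec:alg}

Both algorithms have parameters $\lambda,\tau,a$. Fix a set $\cC$ of $n_0=\lceil(\tau\lambda)^{-2}\rceil$ \emph{context words}. Let $\hat p(u,w,u')$ be the empirical trigram distribution, with marginals $\hat p(w,u')$ and $\hat p(w)$. With $u,u'$ ranging over $\cC$ and $\sym X=(X+X^\top)/2$, form
\[
\hat M=\frac{n^2}{n_0}\sym[\hat p(u,u')],\qquad \hat T_w=\frac{n^3}{n_0}[\hat p(u,w,u')],\qquad \hat y_w=\frac{n^2}{\sqrt{n_0}}[\hat p(w,u)] .
\]
Let $D(t)$ be the number of eigenvalues of $\hat M$ that are at least $t$. Let $W$ have as columns the top $D(\lambda)$ unit eigenvectors in order, each divided by the square root of its eigenvalue. Put
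\[
\hat A_w=\sym W^\top\hat T_wW,\qquad \hat F_w=W^\top\hat y_w,\qquad \hat S(h)=n_0^{-1/2}\sum_{u\in\cC}(Wh)_u\hat A_u .
\]
Write $X|_t$ for the leading $D(t)$ coordinates of a vector, or the leading $D(t)\times D(t)$ block of a matrix.

\paragraph{Algorithm I.}
Let $\alpha=\epsilon^4/C$, $a=\alpha^8$ and $t_0=\alpha^5/d$. Take $J,t_j$ as in Lemma~\ref{lem:log}, $\lambda=t_J$ and $\tau=\alpha^{20}\sqrt{d\lambda}$.
\begin{enumerate}
\item Compute $\hat Y_w=\frac1J\sum_{j=1}^J\ell(\hat A_w|_{t_j})|_{t_0}$. Let $\hat\gamma_w$ be $n\hat p(w)$ clipped to $[e^{-4K},e^{4K}]$.
\item Let $\hat L_w$ be the solution of
\begin{equation}\label{eq:ridge}
\min_{h\in\R^{D(\lambda)}}\ \big\|\hat S(h)|_{t_0}-\hat Y_w\big\|_F^2+\alpha^2d\,\big|h-\hat F_w/\hat\gamma_w\big|^2 .
\end{equation}
\item Take the SVD of the matrix with rows $\hat L_w|_{\alpha/d}$. Output the coordinates of the rows along right singular vectors $2m+1,\dots,2m+d$, padding with zeros if needed.
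\end{enumerate}

\paragraph{Algorithm II.}
Let $a=\epsilon/C$, $\lambda=(2\beta d)^{-C\log^5(2/\epsilon)}$ and $\tau=a^2\sqrt\lambda$. Compute $\ell(\hat A_w)\avg_{w'}\hat F_{w'}$ for each $w$. Center these vectors and output their top $d$ principal components.

\paragraph{Connection to PMI and spectral methods.}
The vector $\hat F_w$ is a classical low-rank embedding of pair counts. The second term of \eqref{eq:ridge} keeps it, and the first term corrects it. When $\mu$ is uniform on $e_1,\dots,e_d$, the eigenvalues of $\hat A_w$ approximate $n\,p(w\mid e_i)$, and the correction undoes the exponentials seen in the introduction. The algorithm never has to identify the topics. Step 3 resembles the postprocessing of Mu and Viswanath (2018); here it removes offsets that depend on the type.

\section{Consequences for {\sc relations=lines}}\label{sec:lines}

A natural meaning for the analogy $w_1{:}w_2{::}w_3{:}w_4$ is that the odds of $w_1$ against $w_2$ equal those of $w_3$ against $w_4$ in every discourse (compare Pennington et al., 2014). Measure the failure of this by
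\[
\Delta^2=\E_{c\sim\mu}\Big(\log\frac{p(w_1\mid c)}{p(w_2\mid c)}-\log\frac{p(w_3\mid c)}{p(w_4\mid c)}\Big)^2 .
\]
Although the discourse is never observed, the learned vectors compute $\Delta$.

\begin{cor}
For $\epsilon$-accurate vectors there is a set of at least $(1-\epsilon)n$ words, any four of which satisfy $\big|\,|\hat v_{w_1}-\hat v_{w_2}-\hat v_{w_3}+\hat v_{w_4}|-\Delta\,\big|\le4\sqrt\epsilon$.
\end{cor}
\begin{proof}
By \eqref{eq:model}, $\Delta=|\Sigma^{1/2}(v_{w_1}-v_{w_2}-v_{w_3}+v_{w_4})|$. By \eqref{eq:goal}, at most $\epsilon n$ words have error above $\sqrt\epsilon$.
\end{proof}

\section{Conclusions}

The latent vectors of a log-linear discourse model can be learned from trigrams without a parametric form for either prior, and in general not from pairs. The guarantees are asymptotic. Their constants and exponents are far from practical, the error is averaged over the vocabulary, and we report no experiments. It is open whether the dependence on $1/\epsilon$ can be made polynomial, and whether a fixed exponent is possible without (A3)--(A5).

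\section*{References}
{\small
\setlength{\parindent}{0pt}
C. Allen and T. Hospedales. Analogies explained: Towards understanding word embeddings. ICML, 2019.

A. Anandkumar, D. Hsu and S. Kakade. A method of moments for mixture models and hidden Markov models. COLT, 2012.

S. Arora, Y. Li, Y. Liang, T. Ma and A. Risteski. A latent variable model approach to PMI-based word embeddings. TACL, 2016. arXiv:1502.03520.

S. Arora, Y. Li, Y. Liang, T. Ma and A. Risteski. Linear algebraic structure of word senses, with applications to polysemy. TACL, 2018.

X. Bing, F. Bunea, J. Niles-Weed and M. Wegkamp. The EM-algorithm and the method of moments in softmax mixture models. arXiv:2409.09903, 2024.

D. Bollegala, Y. Yoshida and K. Kawarabayashi. Using $k$-way co-occurrences for learning word embeddings. AAAI, 2018.

J. Chang. Full reconstruction of Markov models on evolutionary trees. Math.\ Biosciences, 1996.

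C. Cui and G. Xu. Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052, 2026.

Z. Ditzian. Multivariate Bernstein and Markov inequalities. J. Approx.\ Theory, 1992.

D. Donoho and V. Stodden. When does non-negative matrix factorization give a correct decomposition into parts? NIPS, 2003.

A. Frandsen and R. Ge. Understanding composition of word embeddings via tensor decomposition. ICLR, 2019.

S. Freyaldenhoven. When can we work in embedding space? What text embeddings preserve. arXiv:2608.31059, 2026.

T. Hashimoto, D. Alvarez-Melis and T. Jaakkola. Word embeddings as metric recovery in semantic spaces. TACL, 2016.

D. Hsu, S. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. JCSS, 2012.

Y. Hu and S. Schennach. Instrumental variable treatment of nonclassical measurement error models. Econometrica, 2008.

D. Korchinski, D. Karkada, Y. Bahri and M. Wyart. On the emergence of linear analogies in word embeddings. arXiv:2505.18651, 2025.

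A. Laptev and Yu.\ Safarov. Szeg\H{o} type limit theorems. J. Funct.\ Anal., 1996.

O. Levy and Y. Goldberg. Neural word embedding as implicit matrix factorization. NIPS, 2014.

T. Mikolov, I. Sutskever, K. Chen, G. Corrado and J. Dean. Distributed representations of words and phrases and their compositionality. NIPS, 2013.

J. Mu and P. Viswanath. All-but-the-top: Simple and effective postprocessing for word representations. ICLR, 2018.

J. Pennington, R. Socher and C. Manning. GloVe: Global vectors for word representation. EMNLP, 2014.

G. Roeder, L. Metz and D. Kingma. On linear identifiability of learned representations. ICML, 2021.

L. N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\par}

\appendix

\section{From counts to operators}

We write $\|\cdot\|$ for the norm of $\cH$ and for operator norms, and $f_w$ for $f_{v_w}$. Where confusion is possible, $[g]$ denotes multiplication by $g$. Let $B:\R^d\to\cH$ be the map $x\mapsto b_x$, so that $B^*B=\Sigma$. Put $P=P_\lambda$ and $Q=Q_\lambda$.

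By (A1) and $Z(c)Z(-c)\ge1$, we have $e^{-2K}\le Z\le e^{2K}$ on the unit ball. The same holds for each type, so $e^{-4K}\le\gamma_z\le e^{4K}$. Under each $\nu_z$, for $|c|\le1$, real $q$ and $k\ge1$,
\begin{equation}\label{eq:moments}
\E f_x(c)^q\le e^{C(1+q^2)},\qquad \E|\ip xc|^k\le (Ck)^{k/2}.
\end{equation}
We use the standard fact that an $L$-Lipschitz function acts on symmetric matrices as an $L$-Lipschitz map in Frobenius norm.

\begin{lem}\label{lem:counts}
Assume (A1). Let $\lambda\le1$, $\tau\le1/C$, $n\ge n_0^{5/2}$, $N=n^4$ and $\eta\le\tau\sqrt\lambda$. With probability $0.97$ there are orthonormal $\phi_1,\dots,\phi_{D(\lambda)}\in\cH$, determined by $\hat M$ and the context vectors, such that the projections $P_t$ onto the first $D(t)$ of them form a frame. In this basis,
\begin{gather*}
\avg_w\|\hat A_w-Pf_wP\|_F^2\le C\tau^2/\lambda,\qquad \|\hat S(h)-P[h]P\|_F^2\le C\tau^2|h|^2/\lambda\quad\text{for all }h,\\
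\avg_w|\hat F_w-Pf_w|^2+\avg_w|n\hat p(w)-\ip1{f_w}|^2+\|\avg_wf_w-1\|^2\le C\tau^2,\qquad \avg_w\|f_w\|^4\le C.
\end{gather*}
This remains true after a negligible reweighting.
\end{lem}

\begin{proof}
Let $e(c)=n_0^{-1/2}(f_u(c))_{u\in\cC}$ and $\rho(c)=\avg_wf_w(c)$, so that $n\,p(w\mid c)=f_w(c)/\rho(c)$. Let $\bar e(c)$ be the projection of $e(c)$ onto the ball of radius $\sup_{|c|\le 1}(\E f_x(c)^2)^{1/2}\le C$. Both $|e(c)|^2$ and $\rho(c)$ are i.i.d.\ averages, and $1/\rho\le\avg_w1/f_w$. By \eqref{eq:moments}, for fixed $c$ and each fixed $q$, the variables $|e(c)-\bar e(c)|$ and $|1/\rho(c)-1|$ have $L^q$ norm $O(n_0^{-1/2})$.

By H\"older's inequality, the means of $\hat M,\hat T_w,\hat y_w,n\hat p(w)$ given the word vectors are therefore within mean squared Frobenius distance $C/n_0$ of
\begin{equation}\label{eq:ideal}
\sym\E\,\bar e(c_0)\bar e(c_1)^\top,\qquad \E f_w(c_0)\bar e(c_{-1})\bar e(c_1)^\top,\qquad \E f_w(c_0)\bar e(c_1),\qquad \ip1{f_w},
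\end{equation}
where these expectations are over the discourse. A negligible reweighting adds $O(n^{-2/5})=O(1/n_0)$. Each trigram has expected probability at most $C/n^3$, so sampling adds at most $Cn^3/N\le C/n_0$.

Let $\bar G$ be the operator with kernel $\ip{\bar e(c)}{\bar e(c')}$. The same moment bounds give $\E\|\bar G-G\|_F^2\le C/n_0$. Differentiating along a segment gives $\E_x(f_x(c)-f_x(c'))^2\le C|c-c'|^2$, and hence $\E|\bar e(c_1)-\bar e(c_0)|^2\le C\eta^2$.

By Markov's inequality, with probability $0.97$ all these mean-square bounds hold for the realized vectors and counts, with a larger $C$. Here bounds indexed by $w$ are averaged over the vocabulary or over $\cC$, and bounds indexed by $c$ are averaged over $\mu$. We include the stated bounds on $\avg_wf_w$ and $\avg_w\|f_w\|^4$ in this event. Recall that $n_0^{-1/2}\le\tau\lambda$.

\emph{The frame.} The matrix $M=\E\bar e(c_0)\bar e(c_0)^\top$ exceeds the first entry of \eqref{eq:ideal} by half the second moment of $\bar e(c_1)-\bar e(c_0)$. So $\|\hat M-M\|_F\le C\tau\lambda$. The coordinates of $\psi=W^\top\bar e$ thus have Gram matrix $I+E$ with $\|E\|_F\le C\tau\le\frac12$. Let $\phi=R^{-\top}\psi$ be their Gram--Schmidt orthonormalization, where $R^\top R=I+E$ and $R$ is upper triangular. Along the path $I+sE$, the matrix $\dot RR^{-1}$ is the upper triangular part of $R^{-\top}ER^{-1}$ with halved diagonal. Hence $\|R-I\|_F\le C\tau$, and
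\begin{equation}\label{eq:close}
\E|\psi(c_i)-\phi(c_0)|^2\le C\tau^2\quad(i=-1,0,1),\qquad |\psi|,|\phi|\le C\lambda^{-1/2}.
\end{equation}
As kernels, $P_t\preceq2\sum_{k\le D(t)}\psi_k\otimes\psi_k\preceq(2/t)\bar G$. This gives the first and third parts of \eqref{eq:frame}. The projection $Q_t$ kills $\ip y{\bar e}$ whenever $y$ is one of the top $D(t)$ eigenvectors of $\hat M$, and $M\preceq t+C\tau\lambda$ on their orthogonal complement. So $\|Q_t\bar GQ_t\|\le t+C\tau\lambda$, which gives the second part.

\emph{The estimates.} For $g\in\cH$ put $\mathcal T(g)=\sym\E g(c_0)\psi(c_{-1})\psi(c_1)^\top$. By \eqref{eq:close} and Cauchy--Schwarz,
\[
\|\mathcal T(g)-P[g]P\|_F\le C\tau\lambda^{-1/2}\|g\| .
\]
Since $\|W\|^2\le1/\lambda$, the mean square of $\|\hat A_w-\mathcal T(f_w)\|_F$ is at most $C\tau^2$, over the vocabulary and over $\cC$. This proves the bound for $\hat A_w$. The bound for $\hat F_w$ follows in the same way, with one factor $\psi$.

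By Cauchy--Schwarz over $u$, $\hat S(h)$ is within $C\tau\lambda^{-1/2}|h|$ of $\mathcal T(\ip{Wh}{e})$. The function $\ip{Wh}e$ is within $C\tau|h|$ of $\ip h\phi$ in $\cH$. The bound for $\hat S$ now follows from
\begin{equation}\label{eq:mult}
\|P_t[g]\|_F^2=\E\, g(c)^2P_t(c,c)\le C\|g\|^2/t .\qedhere
\end{equation}
\end{proof}

The frame depends on every word vector through $\hat M$. The next lemma handles this dependence.

\begin{lem}\label{lem:unif}
In the setting of Lemma~\ref{lem:counts}, suppose each frame is assigned a function $0\le\mathrm{err}(x,z)\le\Psi(x)$, where $\Psi$ is fixed and $\E\Psi^2\le H^2$. Except with probability $0.01$, the frame of Lemma~\ref{lem:counts}, when it exists, satisfies $\avg_w\mathrm{err}(v_w,z_w)\le\E\,\mathrm{err}+CHn^{-1/25}$.
\end{lem}

\begin{proof}
Condition on the context vectors. The matrix $\hat M$ has at most $(N+1)^{n_0^2}$ possible values, so the frame belongs to a list of that size which is independent of the other words. Truncate $\mathrm{err}$ at $T=Hn^{1/25}$. By Hoeffding's inequality and a union bound, the truncated averages over words outside $\cC$ exceed their means by at most $CT(n_0^2\log N/n)^{1/2}\le CHn^{-1/25}$, with probability $0.995$. The remainder is at most $\avg_w\Psi(v_w)(\mathbf 1_{\Psi>T}+\mathbf 1_{w\in\cC})$, whose unconditional mean is at most $H^2/T+Hn_0/n$. Apply Markov's inequality.
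\end{proof}

We also need Taylor approximation. For a unit vector $g\in\cH$, let $\hat g(x)=\ip g{f_x}$ and let $p_r$ be its Taylor polynomial of degree $r$ at $0$. The remainder $\mathrm{rem}_j(u)$ of $e^u$ after degree $j$ is at most $|u|^{j+1}e^{|u|}/(j+1)!$ in absolute value. So $\E\,\mathrm{rem}_j(\ip xc)^2\le Ce^{-j}$ by \eqref{eq:moments}. Since $\nabla^k(\hat g-p_r)=\E_c[g\,c^{\otimes k}\mathrm{rem}_{r-k}(b_x)/Z]$, for $0\le k\le r$ and $r\ge1$ we get, under each type,
\begin{equation}\label{eq:taylor}
\E\|\nabla^k(\hat g-p_r)\|_F^2\le Ce^{k-r},\qquad \E|\nabla(\hat g-p_r)|^2\le C\|\Sigma\|e^{-r}.
\end{equation}
Also $\E_\nu f_x=1$, so
\begin{equation}\label{eq:meanderiv}
\E_\nu\nabla^k\hat g=\E_c[g(c)\,c^{\otimes k}].
\end{equation}

\begin{lem}\label{lem:pca}
Suppose $h_w\in\cH$ satisfy $\avg_w\|h_w-b_{v_w-\bar v}\|^2\le\epsilon^2/4$. Then their coordinates along the top $d$ singular directions are $\epsilon$-accurate.
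\end{lem}
\begin{proof}
The targets have rank at most $d$, so the best rank-$d$ approximation at most doubles the error. Write its rows as $I_1\hat v_w$ and write $B=I_2\Sigma^{1/2}$, with partial isometries $I_1,I_2$. The squared error is an affine function of the contraction $I_1^*I_2$. Its minimum over all contractions is attained at an orthogonal matrix, where it equals the left side of \eqref{eq:goal}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

In this section the model is regular. Since $\nabla\hat g=B^*(gf_x)$, (A3) and (A4) give
\begin{equation}\label{eq:flat}
\cV(\ip g{f_x})\le C\|g\|^2/d\qquad\text{for all }g\in\cH .
\end{equation}

\begin{lem}[Separation of scales]\label{lem:scales}
For $\lambda\le t\le1/d$ put $\tilde t=t\log^K(e/(dt))$. Then
\[
\Big\|\sum_iQ_tc_iGc_iQ_t\Big\|\le C\tilde t,\qquad \|Q_tB\|^2\le C\tilde t,\qquad \E\|Q_tBx\|^2\le Cd\tilde t .
\]
\end{lem}

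\begin{proof}
Let $g$ be a unit vector in the range of $Q_t$, so that $\E\hat g^2\le2t$. Take $r=\lceil\log(e/(dt))\rceil$. By \eqref{eq:taylor} and (A4), $\E|\nabla(\hat g-p_r)|^2\le Ct$. By (A3), $\cV(\hat g-p_r)\le Ct$, and so $\cV(p_r)\le Ct$. By (A2), $\E|\nabla p_r|^2\le Cr^Kt$. Hence $\sum_i\ip{c_ig}{Gc_ig}=\E|\nabla\hat g|^2\le C\tilde t$, which is the first claim. The second follows from $B^*g=\E\nabla\hat g$, and the third from $\E|x|^2\le Cd$.
\end{proof}

\subsection{Analyzing the matrix logarithm}

\begin{proof}[Proof of Lemma~\ref{lem:log}]
Let $j$ be uniform on $\{1,\dots,J\}$ and $x\sim\nu$. Write $f=f_x$ and $A=\Pi_jf\Pi_j$. For $s\ge a$, let $R_s$ be the inverse of $A+s$ on the range of $\Pi_j$, extended by zero. Define
\[
U_s=R_s\Pi_0,\qquad E_s=(f+s)U_s-\Pi_0=(I-\Pi_j)fU_s .
\]
For families of operators $(X_i)_{i\le d}$ use the norm $\tn X^2=t_0\,\E_{x,j}\sum_i\|X_i\|_F^2$. Since $|c|\le1$,
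\begin{equation}\label{eq:ci}
\sum_i\|Xc_iX'\|_F^2\le\min\big(\|X\|^2\|X'\|_F^2,\ \|X\|_F^2\|X'\|^2\big).
\end{equation}
Recall also that $\|\Pi_0\|_F^2\le C/t_0$ and $\|R_s\|\le1/a$.

\emph{Step 1: the residuals are nearly orthogonal.} Put $N^{st}_i=U_s^*c_iE_t$. We claim that
\begin{equation}\label{eq:key}
\tn{N^{st}}^2\le \frac{C}{a^2J}\le Ca^{18}\qquad\text{whenever } s,t\ge a\text{ and }\tfrac12\le t/s\le2 .
\end{equation}
Let $U_s'$ be defined like $U_s$ with $j-1$ in place of $j$. We treat $U_s-U'_s$ and $U_s'$ separately.

For each $g$, the vector $U_sg$ is the orthogonal projection of $(\Pi_0g)/(f+s)$ onto the range of $\Pi_j$, in the inner product $\ip{\cdot}{(f+s)\,\cdot}$. The ranges are nested, so the increments in $j$ are orthogonal in this inner product. Therefore
\[
\sum_{j=1}^J\big\|(f+s)^{1/2}(U_s-U_s')\big\|_F^2\le\big\|(f+s)^{-1/2}\Pi_0\big\|_F^2\le\frac{C}{at_0}.
\]
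By the same projection property, $\|(f+t)^{-1/2}E_t\|\le a^{-1/2}$. Since $f+t\le2(f+s)$, \eqref{eq:ci} gives $\tn{(U_s-U'_s)^*c_iE_t}^2\le C/(a^2J)$.

The range of $U_s'$ lies in that of $\Pi_{j-1}$, and the range of $E_t$ lies in that of $I-\Pi_j$. By \eqref{eq:frame}, Lemma~\ref{lem:scales} and $\log(e/(dt_j))\le2J^3$,
\[
\Big\|\sum_i(I-\Pi_j)c_i\Pi_{j-1}c_i(I-\Pi_j)\Big\|\le\frac{C\tilde t_j}{t_{j-1}}\le CJ^{3K}e^{-J^2}.
\]
Next, $\|E_t\|_F^2\le\|fU_t\|_F^2=\E_c[f^2u]$, where $u(c)=(U_tU_t^*)(c,c)$ satisfies $u\le C/(a^2t_j)$ and $\E_cu\le C/(a^2t_0)$. Apply H\"older's inequality over $(x,c)$ with $q=2J$, and use \eqref{eq:moments} and $t_0/t_j\le e^{J^3}$:
\[
\E[f^2u]\le(\E f^{2q}u)^{1/q}(\E u)^{1-1/q}\le\frac C{a^2t_0}\,e^{CJ+J^2/2}.
\]
Together these give $\tn{U_s'^*c_iE_t}^2\le Ca^{-4}J^{3K}e^{CJ-J^2/2}\le C/(a^2J)$, as $a^{-2}\le J$. This proves \eqref{eq:key}.

\emph{Step 2: moving $c_i$ past a resolvent.} Below, $O(\cdot)$ refers to $\tn\cdot$. Let $t=s+h$ with $h=a^6$. Since $c_i$ commutes with $f$,
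\begin{align*}
N_i^{st}-(N_i^{ts})^*&=h\,U_s^*c_iU_t-U_s^*c_i\Pi_0+\Pi_0c_iU_t,\\
N_i^{tt}-(N_i^{tt})^*&=-U_t^*c_i\Pi_0+\Pi_0c_iU_t .
\end{align*}
Subtract, use $R_s-R_t=hR_sR_t$, and divide by $h$. By \eqref{eq:key},
\[
U_s^*c_iU_t=\Pi_0R_sR_tc_i\Pi_0+O(a^3).
\]
By \eqref{eq:ci}, replacing $t$ by $s$ on both sides costs $O(h/a^3)=O(a^3)$. Hence for $a\le s\le1/a$,
\begin{equation}\label{eq:moved}
U_s^*c_ifU_s=N^{ss}_i+U_s^*c_i\Pi_0-sU_s^*c_iU_s=\Pi_0AR_s^2c_i\Pi_0+O(a^2).
\end{equation}

\emph{Step 3: differentiating the logarithm.} For $u\ge0$,
\begin{equation}\label{eq:logint}
\ell(u)=\log\frac1a-\int_a^{1/a}\frac{ds}{u+s}.
\end{equation}
Since $\partial f/\partial x_i=c_if$, integrating \eqref{eq:moved} gives
\[
\partial_i\,\Pi_0\ell(A)\Pi_0=\int_a^{1/a}U_s^*c_ifU_s\,ds=\Pi_0c_i\Pi_0-\Pi_0\,\omega(A)\,c_i\Pi_0+O(a),
\]
where $\omega(u)=1-u\ell'(u)=\frac a{u+a}+\frac{au}{1+au}$. We have $0\le\omega\le1$ and $\omega(u)\le a(u+1/u)$. On the range of $\Pi_j$, the Schur complement formula gives $A^{-1}\preceq\Pi_jf^{-1}\Pi_j$. So
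\[
\E\|\omega(A)\Pi_0\|_F^2\le a\,\E\operatorname{tr}\Pi_0(f+1/f)\Pi_0\le Ca/t_0 .
\]
By \eqref{eq:ci} and Jensen's inequality over $j$, $\E_x\sum_i\|\partial_iY-\Pi_0c_i\Pi_0\|_F^2\le Ca/t_0$. Now apply (A3) to each entry of $Y(x)-\Pi_0b_x\Pi_0$.
\end{proof}

\subsection{Analyzing the ridge regression}

Take the parameters of Algorithm~I. On the range of $P$ define $Sh=\Pi_0[h]\Pi_0$ and $T=S^*S+\alpha^2d\,I$. The population version of \eqref{eq:ridge} has solution
\begin{equation}\label{eq:L}
L=T^{-1}\big(S^*Y(x)+\alpha^2d\,Pf_x/\gamma_z\big).
\end{equation}

\begin{lem}\label{lem:ridge}
For every frame at scale $\lambda$, $\ \cV(P_{\alpha/d}L-b_x)\le C\sqrt\alpha$.
\end{lem}

\begin{proof}
Put $r_x=f_x/\gamma_z-b_x$. Then
\begin{equation}\label{eq:split}
L-Pb_x=T^{-1}S^*\big(Y-SPb_x\big)+\alpha^2d\,T^{-1}Pr_x .
\end{equation}
We have $Y-SPb_x=(Y-\Pi_0[b_x]\Pi_0)+\Pi_0[Qb_x]\Pi_0$. By Lemma~\ref{lem:log}, \eqref{eq:mult} and Lemma~\ref{lem:scales}, its $\cV$ is at most $C(a+d\tilde\lambda)/t_0\le Ca/t_0=C\alpha^3d$. Since $\|T^{-1}S^*\|^2\le1/(\alpha^2d)$, the first term of \eqref{eq:split} has $\cV\le C\alpha$.

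For the second term, let $g$ lie in the range of $P$. We have $\partial_i\ip g{r_x}=\ip{c_ig}{f_x/\gamma_z-1}$, which has mean zero within each type by (A5). So (A3) gives
\[
\cV(\ip g{r_x})\le C\sum_i\cV(\ip{c_ig}{f_x}).
\]
Split $c_ig$ at the threshold $t=\alpha^2/d$. Using \eqref{eq:flat} on the range of $P_t$ and \eqref{eq:frame} on that of $Q_t$,
\[
\cV(\ip g{r_x})\le \frac Cd\|P_t[g]B\|_F^2+Ct\|g\|^2 .
\]
Now write $B=\Pi_0B+Q_{t_0}B$. Since $P_t\preceq\Pi_0$, (A4), \eqref{eq:mult} and Lemma~\ref{lem:scales} give
\[
\|P_t[g]B\|_F^2\le\frac Cd\|Sg\|_F^2+\frac{C\tilde t_0}{t}\|g\|^2\le\frac Cd\|Sg\|_F^2+C\alpha^2\|g\|^2 .
\]
Thus $\cV(\ip g{r_x})\le Cd^{-2}\ip g{Tg}$. The average within-type covariance of the second term of \eqref{eq:split} is therefore at most $C\alpha^4T^{-1}\preceq(C\alpha^2/d)I$. After projecting by $P_{\alpha/d}$, which has rank at most $Cd/\alpha$, its trace is at most $C\alpha$.

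Finally, $\E\|Q_{\alpha/d}b_x\|^2\le C\alpha\log^K(e/\alpha)\le C\sqrt\alpha$ by Lemma~\ref{lem:scales}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The quantities $d\lambda=\alpha^5e^{-J^3}$ and $\tau$ depend only on $\epsilon$ and $K$, and both are at least $\exp(-(2/\epsilon)^C)$. So for a suitable constant in $\Gamma$ we have $n\ge n_0^{5/2}$ and $\eta\le\tau\sqrt\lambda$, and Lemma~\ref{lem:counts} applies.

\emph{From the population to the vocabulary.} Let $o_z=\E[P_{\alpha/d}L-b_x\mid z]$. We have $\|Y\|_F\le C\alpha^{-3}\sqrt d$, so $\|L\|\le C\alpha^{-4}+C\|f_x\|$. Hence Lemma~\ref{lem:unif} applies to $\mathrm{err}=\|P_{\alpha/d}L-b_x-o_z\|^2$ with $H=C\alpha^{-8}$. As $n\ge e^{J^3}$, Lemma~\ref{lem:ridge} gives $\avg_w\mathrm{err}\le C\sqrt\alpha$.

\emph{From $L$ to $\hat L$.} Divide $S$ and $Y$ by $\sqrt d$, so that \eqref{eq:L} reads $(S^*S+\alpha^2)^{-1}(S^*Y+\alpha^2F)$ with $F=Pf_x/\gamma_z$ and $\|S\|,\|Y\|_F\le C\alpha^{-3}$. By Lemma~\ref{lem:counts}, the error in $S$ is at most $C\alpha^{20}$, and the root mean square error in $Y$ is at most $C\alpha^{20}/a=C\alpha^{12}$. In root mean square, these errors are amplified by at most $C\alpha^{-13}$ and $\alpha^{-1}$ respectively.

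The error in $F$ is not amplified. By \eqref{eq:flat} with $g=1$ and Markov's inequality, $\avg_w|\hat\gamma_w-\gamma_{z_w}|^2\le C(\tau^2+1/d)$ with probability $0.99$. Both numbers lie in $[e^{-4K},e^{4K}]$ and $\avg_w\|f_w\|^4\le C$. So by Cauchy--Schwarz the mean square error in $F$ is at most $C(\tau+d^{-1/2})$. Altogether,
\[
\avg_w\big\|P_{\alpha/d}\hat L_w-b_{v_w}-o_{z_w}\big\|^2\le C(\sqrt\alpha+d^{-1/2})=:\delta^2 .
\]

\emph{Removing the offsets.} Let $\hat X$ and $X$ have rows $n^{-1/2}P_{\alpha/d}\hat L_w$ and $n^{-1/2}b_{v_w-\bar v}$. Then $\hat X=X+R+E$, where $R$ has rank at most $m$ and $\|E\|_F\le\delta$. Since $\E|v|^4\le Cd^2\le Cn$, with probability $0.99$ we have $\avg_wv_wv_w^\top\preceq CI$, and so $\|X\|\le C/\sqrt d$.

Let $X'$ be $\hat X$ with its top $2m$ singular components removed. By Weyl's inequality, $\|X'\|\le\|X\|+\delta/\sqrt m$. The matrix $X'-X-E$ has rank at most $3m$. Projecting onto its range gives
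\[
\|X'-X-E\|_F\le\sqrt{3m}\,(\|X'\|+\|X\|)+\delta .
\]
Thus $\|X'-X\|_F^2\le C(\sqrt\alpha+d^{-1/2}+m/d)\le\epsilon^2/4$, and Lemma~\ref{lem:pca} finishes the proof. The failure probabilities sum to less than $0.1$. Since $J,n_0\le n$, the running time is $n^{O(1)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}

Assumptions (A1) and (A2) pass from the types to $\nu$ itself. Let $k=\lceil C\log^4(1/a)\rceil$. The choice of $\lambda$ makes $\log(1/\lambda)$ at least a large constant times $k\log(2k\beta d)$. Fix any frame at scale $\lambda$.

\emph{Step 1: the frame nearly contains low-degree polynomials.} Let $g$ be a unit vector in the range of $Q$, and take $r=k+\lceil\log(1/\lambda)\rceil$. By \eqref{eq:frame} and \eqref{eq:taylor}, $\E p_r^2\le C\lambda$. Apply (A2) $j$ times, and then \eqref{eq:taylor} and \eqref{eq:meanderiv}. This gives
\[
\|\E_c[g\,c^{\otimes j}]\|_F^2\le C(\beta r^K)^j\lambda\qquad(j\le k).
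\]
Let $\pi$ be a polynomial in $c$ of degree at most $k$, with supremum $\|\pi\|_\infty$ on the unit ball. Its homogeneous parts are bounded by $C^k\|\pi\|_\infty$ on the ball, by the univariate coefficient bound along each line. By polarization, their coefficient tensors have Frobenius norm at most $(Cd)^k\|\pi\|_\infty$. By the choice of $\lambda$,
\[
\|Q\pi\|\le\lambda^{0.45}\|\pi\|_\infty .
\]
Also $|Q\pi|\le C\lambda^{-1/2}\|\pi\|_\infty$ pointwise, by \eqref{eq:frame}. H\"older's inequality then gives, for any weight $u\ge0$,
\begin{equation}\label{eq:Qpi}
\E_c[u\,(Q\pi)^2]\le\|u\|_{L^4}\|Q\pi\|^{3/2}\sup|Q\pi|^{1/2}\le C\lambda^{0.4}\|u\|_{L^4}\|\pi\|_\infty^2 .
\end{equation}

\emph{Step 2: the resolvent is nearly a polynomial.} Let $\delta=a^4$ and $s\in[a,1/a]$. The Taylor polynomial of $Z$ of degree $O(\log(1/\delta))$ approximates it to within $\delta/C$ on the ball. Composing it with a polynomial approximation of the logarithm on $[e^{-2K}/2,2e^{2K}]$ gives a polynomial $\zeta$ of degree $O(\log^2(1/\delta))$ with $|\zeta-\log Z|\le\delta$.

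The function $\chi(y)=1/(e^y+s)$ is $1/s$-Lipschitz on $\R$. It is analytic and bounded by $1/s$ on $|\operatorname{Im}y|\le\pi/2$. Bernstein's theorem (Trefethen, 2013, Theorem 8.2) says that a function analytic and bounded by $M$ in the Bernstein ellipse of parameter $\varrho$ is within $2M\varrho^{-k_0}/(\varrho-1)$ of a polynomial of degree $k_0$ on $[-1,1]$. So for $T\ge2$ there is $q$ of degree $k_0$ with $|q-\chi|\le CTe^{-k_0/T}/s$ on $[-T,T]$.

Take $T=C_1\sqrt{k_0}$ and $k_0=\lceil C_2\log^2(1/\delta)\rceil$, with $C_1$ large and then $C_2$ large. The error on $[-T,T]$ is at most $\delta/s$. Outside this interval, the extremal property of Chebyshev polynomials gives $|q(y)|+|\chi(y)|\le(3/s)(2|y|/T)^{k_0}$. For $y=\ip xc-\zeta(c)$, \eqref{eq:moments} gives $\E(2|y|/T)^{4k_0}\le e^{-4k_0}$. Hence the polynomial $\pi_x(c)=q(\ip xc-\zeta(c))$ has degree at most $k$, and
\[
\E_{x,c}\Big|\pi_x-\frac1{f_x+s}\Big|^4\le\frac{C\delta^4}{s^4},\qquad \E_x\|\pi_x\|_\infty^4\le\frac{(Cdk_0)^{2k_0}}{s^4}.
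\]

\emph{Step 3: conclusion.} Let $A=Pf_xP$ and let $R_s$ be the inverse of $A+s$ on the range of $P$. The function $R_sP1$ is the best approximation to $1/(f_x+s)$ from that range, in the norm weighted by $f_x+s$. Compare it with $P\pi_x$. By Step 2, \eqref{eq:Qpi} and Cauchy--Schwarz,
\[
s\,\E_x\Big\|R_sP1-\frac1{f_x+s}\Big\|^2\le\E_{x,c}\,(f_x+s)\Big(P\pi_x-\frac1{f_x+s}\Big)^2\le\frac{C(1+s)\delta^2}{s^2}.
\]
Integrate using \eqref{eq:logint} and $\|Q1\|\le\lambda^{0.45}$. This gives $\E\|\ell(A)P1-\ell(f_x)\|^2\le Ca^2$. Since $|\ell(u)-\log u|\le a(u+1/u)$,
\[
\E_x\|\ell(A)P1-(b_x-\log Z)\|^2\le Ca^2 .
\]
For a suitable constant in $\Gamma'$, Lemma~\ref{lem:counts} applies. Lemma~\ref{lem:unif}, with $H=C\log^2(1/a)$, transfers the last bound to the vocabulary. By Lemma~\ref{lem:counts}, replacing $A$ by $\hat A_w$ and $P1$ by $\avg_w\hat F_w$ costs at most $C\tau/(a\sqrt\lambda)=Ca$ in root mean square. Centering removes $\log Z$, and Lemma~\ref{lem:pca} applies. \qed

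\section{Proofs of Proposition~\ref{prop:examples} and Theorem~\ref{thm:pairs}}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Suppose $v=v_0+\sigma\xi'$ with $\xi'$ independent of $v_0$. Given $v_0$, the Hermite expansion of a polynomial of degree $r$ shows that $\sigma^2\E[|\nabla p|^2\mid v_0]\le r\Var(p\mid v_0)$. So (A2) holds with $\beta=\max(1,\sigma^{-2})$.

(a) Here $v$ is a Lipschitz function of a Gaussian vector. So (A1) and (A3) follow from Gaussian concentration and the Gaussian Poincar\'e inequality.

(b) Hoeffding's lemma gives (A1). The Poincar\'e inequality on a convex body survives a bounded change of density and tensorizes, which gives (A3). On a fixed convex body, polynomials of degree $r$ satisfy $\|\nabla p\|_{L^2}\le O(r^2)\|p\|_{L^2}$ (Ditzian, 1992). Applying this in each block $i$ gives $\E|\nabla p|^2\le O(r^4)\sum_i\E\Var_ip$. Each Efron--Stein component of $p$ involves at most $r$ blocks, so the sum is at most $r\Var p$.

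(c) Split $[s_0,\kappa]$ into intervals of length at most $s_0/(8\sqrt d)$, and let these be the types. Assumption (A1) is clear, and (A2) holds because $s\xi$ has the law of $\sqrt{s^2-s_0^2}\,\xi+s_0\xi'$. For $|c|=1$ we have $\E_{\nu_z}e^{\ip vc}=\E[e^{s^2/2}\mid z]$, which gives (A5).

For $s,s'$ in the same interval, the $\chi^2$-divergence of $N(0,s^2I)$ from $N(0,s'^2I)$ is $(1-(1-s^2/s'^2)^2)^{-d/2}-1\le1$. Hence $(\E_sh-\E_{s'}h)^2\le\Var_{s'}h$. By the law of total variance, $\Var_{\nu_z}h\le2\,\E\Var_sh\le2\kappa^2\E_{\nu_z}|\nabla h|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
We use the rotational ambiguity of nonnegative factorizations (see Donoho and Stodden, 2003). Let $R$ be the rotation of the plane by $\pi/12$, and let $g(x)=\log(Re^x)$, with $\exp$ and $\log$ taken coordinatewise. On a small enough disc about the origin, $g$ is a diffeomorphism onto a convex body. It is not affine, since its first coordinate has nonzero Hessian.

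Let $v_w$ consist of $d/2$ independent uniform points of this disc, and obtain $v'_w$ by applying $g$ to each block. Translating the $v'_w$ to have mean zero does not change the model, so Proposition~\ref{prop:examples}(b) covers both laws.

In the first model, let the discourse be constant in time and equal to $e_i$ with probability proportional to $(\E e^{v_{w,i}})^2$. Define the second model in the same way from $v'$. Both have $I/(Kd)\preceq\Sigma\preceq KI/d$. Now replace each expectation by its average over the vocabulary. By Hoeffding's inequality, with probability $0.95$ this reweights both models by $1+O(\sqrt{\log(2d)/n})$, which is negligible. The new weights cancel the squared partition functions, so
\[
p(w,w')\propto\ip{e^{v_w}}{e^{v_{w'}}},\qquad p'(w,w')\propto\ip{e^{v'_w}}{e^{v'_{w'}}} .
\]
The right sides are equal because $R$ is orthogonal. This proves (i).

For (ii), the least value of $\avg_w|v'_w-\Phi(v_w)|^2$ is the trace of a Schur complement in the empirical covariance of $(v_w,v'_w)$. The population covariance consists of $d/2$ identical blocks, and the covariance of $v$ is a fixed positive multiple of $I$. Since $g$ is not affine, the population Schur complement has trace $\Omega(d)$. With probability $0.95$ the empirical covariance is within $O(d/\sqrt n)$ of the population one in operator norm, and hence so is the Schur complement. For small enough $\delta_0$, its trace is at least $\delta_0d$.

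Finally, if the same vectors were $\epsilon$-accurate for both models, \eqref{eq:goal} and $\Sigma\succeq I/(Kd)$ would give an affine $\Phi$ with $\avg_w|v'_w-\Phi(v_w)|^2\le4K\epsilon^2d$.
\end{proof}

\end{document}
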